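\documentclass[10pt, conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{\textnormal{e}}
\newcommand{\ii}{\textnormal{i}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{Comparing two-grid approximation constants of uniform periodic splines: a tie and an exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-grid approximation constant measures, in $L^2$, how well the
$H^1$-orthogonal projection to a coarse grid reproduces the functions on the
bisected grid. Using local Fourier analysis and cylindrical algebraic
decomposition, Takacs found that this constant, taken per degree of freedom,
is $2/5$ both for $C^1$ quadratic splines and for continuous quadratic
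elements. We ask whether this tie is an accident.

On uniform periodic grids it is not. For every degree $p\ge2$, splines with
simple knots and splines with double knots have the same constant, a ratio of
two Taylor coefficients of the tangent. No other multiplicity joins the tie.
Triple knots give a strictly smaller constant if $p\ge5$, and all remaining
continuous spline spaces of degree $p$ give a strictly larger one.

The constants are the same in every dimension $d$. This follows from a general
result: the $L^2$-error constant of the $H^1$-orthogonal projection to a
tensor-product space is at most the largest univariate constant. For simple
knots and an even number of coarse elements per direction, we deduce that the
periodic two-grid method with one optimally damped mass-matrix smoothing step
has the rate $(4d-1)/(4d+1)$ for every degree.
\end{abstract}

\section{Introduction}

In this paper, we study how the smoothness of a spline discretization affects
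the approximation error between two consecutive grids. The constant in this
error estimate is one of the two ingredients of classical multigrid theory.
On uniform periodic grids, local Fourier analysis (LFA), cf.~\cite{Brandt},
expresses it as a supremum over all frequencies.

S.~Takacs~\cite{Takacs} resolved this supremum for three discretizations,
with the help of cylindrical algebraic decomposition (CAD). Per degree of
freedom, he obtained $\tfrac13$ for the Courant element and $\tfrac25$ for
both of the quadratic spaces, the $C^1$ splines and the standard $P^2$
elements. The two quadratic symbols look quite different: their sizes differ,
and the eigenvalues depend on the frequency in only one of them. So, it is
natural to ask whether the tie has a reason, and which smoothness gives the
best constant in higher degrees and in more dimensions. A CAD computation
treats one degree, one smoothness and one dimension at a time, so a different
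argument is needed.

The answer is stated in Sec.~\ref{sec:setting} and proven for one dimension in
Sec.~\ref{sec:estimate}. Simple and double knots tie in every degree, because
an Euler spline is extremal for both. This gives the exact constant. One might
expect every higher multiplicity to be worse. This is true with one exception:
triple knots are strictly better from degree $5$ on. For multiplicities above
two, we decide the comparison but do not compute the exact constant.

In Sec.~\ref{sec:dim}, we turn to more dimensions, where~\cite{Takacs} reports
much more complicated terms. We show that tensor products leave the constant
unchanged. That argument does not use symbols, so it also covers non-uniform
grids on boxes. In Sec.~\ref{sec:solver}, we use both results to compute the
convergence rate of a two-grid solver.

Several related estimates have appeared since~\cite{Takacs}. We quote them in
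the normalization $\hat C_A$ of Sec.~\ref{sec:setting}. For simple knots and
all degrees, Takacs and Takacs~\cite{TT} proved the two-grid bound
$\hat C_A\le2$. The estimates of Sande, Manni and Speleers correspond to
$\hat C_A\le4/\pi^2$ for simple knots~\cite{SMS19} and to
$\hat C_A\le m/(m+1)$ for knots of multiplicity $m$~\cite{SMS20}. Bressan and
Sande~\cite{BS} compared spaces of different smoothness per degree of freedom,
and Yang and Zhang~\cite{YZ} compared spline spaces with Kolmogorov widths.
These four papers concern the approximation of arbitrary Sobolev functions, so
they do not determine the two-grid constant. We will see that the two problems
even rank the spaces differently. The closest predecessor of
Sec.~\ref{sec:dim} is the work of Nakao, Yamamoto and Kimura~\cite{NYK}, which
reduces the constant of the $H^1_0$-projection on a rectangle to the
univariate one.

\section{Spline spaces and the two-grid constant}\label{sec:setting}

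Let $1\le m\le p$. We divide a periodic interval into $N$ coarse elements of
length $2h$ and bisect them to obtain the fine grid. The coarse space $V_k$
and the fine space $V_{k+1}$ consist of the periodic piecewise polynomials of
degree $p$ with $p-m$ continuous derivatives. The number $m$ is the
\emph{knot multiplicity}. It is also the number of degrees of freedom per
element. The choice $m=1$ gives the splines of maximum smoothness, and $m=p$
gives the standard finite elements. In $d$ dimensions, we use $d$-fold tensor
products of these spaces.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product
in $L^2$, and $|u|_1:=\|\nabla u\|$. The $H^1$-orthogonal projection
$\Pi_ku\in V_k$ is defined by $(\nabla(u-\Pi_ku),\nabla v)=0$ for all
$v\in V_k$ and by $(u-\Pi_ku,1)=0$. The \emph{two-grid constant} $C_A$ is the
smallest number such that
\begin{equation}\label{eq:def}
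  \|(I-\Pi_k)u\|^2\le C_A\,h^2\,|u|_1^2
\end{equation}
for all $u\in V_{k+1}$ and all $N$. Here $h$ is the size of the \emph{fine}
grid, which is the scaling of the numerical values in~\cite{Takacs}. Replacing
$h$ by the length $h/m$ per degree of freedom, we obtain the constant
\begin{equation*}
  \hat C_A:=m^2C_A .
\end{equation*}

Let $\lambda(n):=\sum_{j=1,3,5,\ldots}j^{-n}$ and
\begin{equation*}
  \mu_p:=\frac{\lambda(2p)}{\lambda(2p+2)}>1,\qquad
  \gamma_p:=\frac{4}{\pi^2\mu_p}.
\end{equation*}
The coefficients in $\tan z=\sum_{p\ge1}\beta_pz^{2p-1}$ are
$\beta_p=2(2/\pi)^{2p}\lambda(2p)$. So, $\gamma_p=\beta_{p+1}/\beta_p$ is
rational, and the first values are
\begin{equation*}
  \tfrac13,\quad\tfrac25,\quad\tfrac{17}{42},\quad\tfrac{62}{153},\quad
  \tfrac{691}{1705}.
\end{equation*}

\begin{theorem}\label{thm:main}
For the uniform periodic spaces above, $\hat C_A$ does not depend on the
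dimension $d$. Moreover, for $1\le m\le p$:
\begin{itemize}
\item[(a)] If $m\le2$, then $\hat C_A=\gamma_p$.
\item[(b)] If $m=3$ and $p\ge5$, then
  $\hat C_A\le\frac{4}{\pi^2(1+9^{-p})}<\gamma_p$.
\item[(c)] If $m=3$ and $p\le4$, or if $m\ge4$, then
  $\hat C_A>\frac4{\pi^2}>\gamma_p$.
\end{itemize}
\end{theorem}

The three cases with $p\le2$ and $d=1$ are the results
of~\cite[Sec.~IV]{Takacs}: $C_A=\tfrac13,\tfrac25,\tfrac1{10}$ for
$(p,m)=(1,1),(2,1),(2,2)$. Until the end of Sec.~\ref{sec:estimate}, we
therefore assume $d=1$ and $p\ge3$.

As $C_A$ is invariant under scaling, we choose $h=\pi/2$. Since
$|(I-\Pi_k)u|_1\le|u|_1$, we have
\begin{equation}\label{eq:rayleigh}
  \hat C_A=\frac{4}{\pi^2}\,\sup\frac{m^2\|u\|^2}{\|u'\|^2},
\end{equation}
where the supremum is over all $N$ and all $u\in V_{k+1}\setminus\{0\}$ with
$\Pi_ku=0$. The shift by $\pi$ preserves both spaces. So, the problem splits
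orthogonally into problems for functions of the form
\begin{equation}\label{eq:bloch}
  u(x)=\sum_{\xi\in\theta+2\ZZ}u_\xi\,\ee^{\ii\xi x},
\end{equation}
where $\theta\in\frac2N\ZZ$. We allow all real $\theta$ and take the norms
over $(0,\pi)$.

Instead of B-spline symbols, we use the classical description of splines by
their Fourier coefficients, cf.~\cite{Schoenberg}. A function is a spline if
and only if its derivative of order $p+1$ consists of Dirac distributions at
the knots and their derivatives of order less than $m$. Hence,
\eqref{eq:bloch} is a coarse spline if and only if $\xi^{p+1}u_\xi$ is a
polynomial in $\xi$ of degree less than $m$. It is a fine spline if and only
if this holds separately on $\theta+4\ZZ$ and on $\theta+2+4\ZZ$.

Let $W(\theta)$ be the space of fine splines~\eqref{eq:bloch} that are
$H^1$-orthogonal to the coarse ones, with $u_0=0$ if $\theta\in2\ZZ$. For
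$\theta\notin2\ZZ$, we put $U_\xi:=\xi^{1-p}u_\xi$. Then $u\in W(\theta)$ is
equivalent to the following two conditions:
\begin{itemize}
\item[(S)] On each of the two classes modulo $4$, $\xi^{2p}U_\xi$ is a
  polynomial in $\xi$ of degree less than $m$.
\item[(O)] $\sum_\xi q(\xi)U_\xi=0$ for all polynomials $q$ of degree less
  than $m$.
\end{itemize}

\begin{lemma}\label{lem:reduce}
Let $\mu>0$ and $w(t):=t^{2p-2}(t^2-\mu)$. Assume that
\begin{equation}\label{eq:E}
  E:=\sum_{\xi\in\theta+2\ZZ}w(\xi/m)\,U_\xi^2\ge0
\end{equation}
for all $\theta\notin2\ZZ$ and all real sequences satisfying (S) and (O).
Then $\hat C_A\le4/(\pi^2\mu)$.
\end{lemma}
\begin{IEEEproof}
Let $r(\theta)$ be the maximum of $\|u\|^2/\|u'\|^2$ on
$W(\theta)\setminus\{0\}$. The conditions (S) and (O) are real, so the
assumption gives $r(\theta)\le1/(m^2\mu)$ for $\theta\notin2\ZZ$. It remains
to show that $r$ is lower semicontinuous.

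For every $\theta$, the derivatives of the functions in $W(\theta)$ form the
$L^2$-orthogonal complement of the coarse splines~\eqref{eq:bloch} of degree
$p-1$ and multiplicity $m$ within the fine ones. The quasi-periodic sums of
B-splines are bases of these two spaces that depend continuously on $\theta$.
So, the complement depends continuously on $\theta$. For $v=u'$, the quotient
is $\sum_{\xi\ne0}|v_\xi|^2\xi^{-2}/\sum_\xi|v_\xi|^2$, and Fatou's lemma
gives the lower semicontinuity.
\end{IEEEproof}

The proof also shows that $r$ has the same supremum on every dense set of
frequencies. So, $C_A$ coincides with the LFA value on the infinite grid. By
reflection, \eqref{eq:E} has to be checked for only one of $\theta$ and
$-\theta$.

\section{Estimate the two-grid constant}\label{sec:estimate}

We will apply Lemma~\ref{lem:reduce} with $\mu=1+\delta$ and small
$\delta>0$. Away from one critical frequency, (O) alone implies $E\ge0$. Near
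that frequency, two of the numbers $t=\xi/m$ are close to $\pm1$, and we also
need the high-frequency terms that are enforced by (S). For those, we write
\begin{equation*}
  w(t)U^2=\frac{(t^{2p}U)^2}{g(t)},\qquad g(t):=\frac{t^{2p+2}}{t^2-\mu}.
\end{equation*}
For $\mu=\mu_p$, the definition of $\mu_p$ reads
\begin{equation}\label{eq:balance}
  \sum_{j=3,5,\ldots}\frac1{g(j)}=\mu_p-1 .
\end{equation}
The left-hand side is at most
$9^{-p}\big(\tfrac89+\sum_{j=5,7,\ldots}(3/j)^6\big)$, and the last sum is
less than $0.06$. So,
\begin{equation}\label{eq:mup}
  \mu_p<1+9^{-p}.
\end{equation}
The next lemma collects the estimates needed near the critical frequency.

\begin{lemma}\label{lem:near}
Let $p\ge3$, $0\le\delta\le9^{-p}$ and $0\le p\eps\le\frac1{15}$. For real $S$
and $D$, define $A$ and $B$ by $A\pm B=(1\pm\eps)^{2p}(S\pm D)$. Then:
\begin{itemize}
\item[(i)] $w(1+\eps)(S+D)^2+w(1-\eps)(S-D)^2$ is at least
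  \begin{equation*}
    (8p-7)\eps^2S^2-8.1\,\eps|SD|-2\delta(S^2+D^2).
  \end{equation*}
\item[(ii)] $A=c_+S+c_-D$ and $B=c_-S+c_+D$, where $1\le c_+\le1.01$ and
  $0\le c_-\le2.01\,p\eps$.
\item[(iii)] For $t\ge\frac53$ and real $y$ and $z$,
  \begin{equation*}
    \frac{y^2}{g(t+\eps)}+\frac{z^2}{g(t-\eps)}
    \ge(1-2p^2\eps^2)\frac{(y+z)^2}{2g(t)}.
  \end{equation*}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We have $w(1+\eps)=\sum_\ell e_\ell\eps^\ell$ with
$e_\ell=\binom{2p}{\ell}-\mu\binom{2p-2}{\ell}$. Here $e_0=-\delta$ and
$2e_2=8p-6-\delta(2p-2)(2p-3)\ge8p-7$. As $1\le\mu<p/(p-1)$, we also have
$0\le e_\ell\le2\binom{2p-1}{\ell-1}$ for $\ell\ge1$. So, the sum of
$w(1+\eps)$ and $w(1-\eps)$ is at least $(8p-7)\eps^2-2\delta$. Their
difference lies between $0$ and $4\eps\cosh(2p\eps)\le4.05\,\eps$. This
gives~(i).

Statement (ii) holds with
$c_\pm=\frac12((1+\eps)^{2p}\pm(1-\eps)^{2p})$, because
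$c_+\le\cosh(2p\eps)$ and $c_-\le\sinh(2p\eps)$.

For $t\ge1.6$, we have $0\le(\ln g)'\le2p$ and
\begin{equation*}
  t^2(\ln g)''=-(2p+2)+\frac{2t^2(t^2+\mu)}{(t^2-\mu)^2}\le-8+7.6<0 .
\end{equation*}
For $t\ge\frac53$, we have $t-\eps\ge1.6$. Bounding $\ln g$ by its tangent, we
obtain $g(t+\eps)+g(t-\eps)\le2g(t)\cosh(2p\eps)$. Now (iii) follows from the
Cauchy--Schwarz inequality and $1/\cosh x\ge1-x^2/2$.
\end{IEEEproof}

\subsection{Simple and double knots}

Let $m\le2$ and $\mu=\mu_p$. For odd $j$, we put $\chi_j:=(-1)^{(j-1)/2}$ if
$m=1$, and $\chi_j:=j$ if $m=2$. Consider the Euler splines
\begin{equation}\label{eq:euler}
  u^{[1]}:=\sum_{j\text{ odd}}\frac{(-1)^{\frac{j-1}2}\ee^{\ii jx}}{j^{p+1}},
  \qquad
  u^{[2]}:=\sum_{j\text{ odd}}\frac{\ee^{2\ii jx}}{j^{p+1}}.
\end{equation}
Both are fine splines, for $\theta=1$ and $\theta=0$, respectively. Up to
constants, the coarse splines at that frequency are generated by the
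polynomial $1$ if $m=1$, and by the polynomial $\xi$ if $m=2$. In both cases,
the orthogonality condition for $u^{[m]}$ is
$\sum_{j\text{ odd}}\chi_jj^{-2p}=0$. It holds because $\chi_{-j}=-\chi_j$.
The quotient in~\eqref{eq:rayleigh} equals $1/\mu_p$ for $u^{[m]}$, so
$\hat C_A\ge\gamma_p$.

For the upper bound, we show~\eqref{eq:E} for both multiplicities at once. We
write $t=\xi/m=j+\eps$ and index $U$ by $j$. For $m=1$, $j$ is odd and
$0\le\eps<1$. For $m=2$, $j\in\ZZ$ and $0<\eps\le\frac12$. Let
$\eps_0:=0.6\cdot3^{-p}$.

\emph{The case $\eps\ge\eps_0$.} Due to (O), the function
$F(x):=\sum_\xi U_\xi\ee^{\ii\xi x}$ has zeros of order $m$ at $0$ and $\pi$.
For $m=1$, this implies $\|F'\|\ge\|F\|$ on $(0,\pi)$. For $m=2$, the function
$F'$ has equal end values and mean zero, so $\|F''\|\ge2\|F'\|$ by Wirtinger's
inequality. In both cases, $\sum t^{2m-2}(t^2-1)U_j^2\ge0$. We subtract this
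sum from $E$ and use $p>m$ to obtain
\begin{align*}
  E&\ge\sum\big((t^2-1)(1-t^{2m-2p})-\delta\big)\,t^{2p-2}U_j^2\\
   &\ge\sum\big((t-t^{-1})^2-\delta\big)\,t^{2p-2}U_j^2 .
\end{align*}
All occurring $t$ satisfy $\big||t|-1\big|\ge\eps_0$, and hence
$|t-t^{-1}|\ge1.9\,\eps_0>3^{-p}$. So, \eqref{eq:mup} gives $E\ge0$.

\emph{The case $\eps<\eps_0$.} Here, $p\eps\le\frac1{15}$ and
$\eps\le\frac1{45}$. If $m=1$, we replace $U_j$ by $\chi_jU_j$ and set
$U_j:=0$ for even $j$. This does not change $E$. We define $S$ and $D$ by
$U_{\pm1}=S\pm D$, and $A$ and $B$ as in Lemma~\ref{lem:near}. For both
multiplicities, (S) and (O) now imply
\begin{align}
  &U_j=(A+B\chi_j)(j+\eps)^{-2p}\quad\text{for odd }j,\label{eq:S12}\\
  &\sum_{j\text{ odd}}\chi_jU_j+\sum_{j\text{ even}}jU_j=0.\label{eq:O12}
\end{align}

Put $Z:=\eps|S|$. Using~\eqref{eq:S12}, Lemma~\ref{lem:near}~(iii)
and~\eqref{eq:balance}, and then Lemma~\ref{lem:near}~(ii), we see that the
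odd indices with $|j|\ge3$ contribute at least
\begin{equation*}
  2\delta(1-2p^2\eps^2)A^2\ge2\delta S^2-4\delta p^2Z^2-8.2\,\delta pZ|D|
\end{equation*}
to $E$. The term $2\delta S^2$ cancels the corresponding term in
Lemma~\ref{lem:near}~(i). So, all odd indices together contribute at least
\begin{equation}\label{eq:odd}
  16Z^2-9Z|D|-D^2 .
\end{equation}

Let $R$ be the contribution of the even indices $j\ne0$. For these,
$w(j+\eps)\ge0.68\,j^6$ and $\sum j^{-4}<0.14$. So, $R\ge0$, and the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:even}
  \sum_{j\text{ even}}|jU_j|\le\tfrac12\sqrt R .
\end{equation}

Next, we estimate $D$. Let $\sigma_i:=\sum\chi_j^i(j+\eps)^{-2p}$, where the
sum is over the odd $j$ with $|j|\ge3$. Let $\sigma:=\lambda(2p-2)-1$, so that
$p\sigma<0.045$. We have $1\le|\chi_j|\le|j|$ and
$(1-\eps/3)^{-2p-1}\le1.06$. Pairing $j$ with $-j$ in $\sigma_1$ and using the
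mean value theorem, we obtain
\begin{equation*}
  0\le\sigma_0\le\sigma_2\le2.2\,\sigma,\qquad|\sigma_1|\le0.5\,p\eps\sigma .
\end{equation*}
Lemma~\ref{lem:near}~(ii) now gives
$|A\sigma_1+B\sigma_2|\le0.25Z+0.04|D|$. The first sum in~\eqref{eq:O12} is
$2D+A\sigma_1+B\sigma_2$. So, \eqref{eq:even} yields
\begin{equation}\label{eq:D}
  |D|\le\tfrac13(Z+\sqrt R).
\end{equation}

It remains to treat $j=0$ for $m=2$. Condition (O) gives $\sum_jU_j=0$, so
\begin{equation*}
  |U_0|\le|2S+A\sigma_0+B\sigma_1|+\tfrac14\sqrt R\le3|S|+\sqrt R .
\end{equation*}
As $w(\eps)\ge-\mu\eps^4\ge-\eps^2/2000$, this index contributes at least
$-(Z^2+R)/200$. We add the three contributions and insert~\eqref{eq:D}
into~\eqref{eq:odd}. The result is
\begin{equation*}
  E\ge12Z^2-3Z\sqrt R+\tfrac34R\ge0 .
\end{equation*}
This proves Theorem~\ref{thm:main}~(a) for $d=1$.

\subsection{Triple knots}

For $p=3$ and $p=4$, explicit functions suffice. Only for these two examples,
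we use $h=1$. We extend a polynomial from $[0,1]$ to a $4$-periodic function
that is odd about $0$ and even about $1$.

For $p=3$, let the coarse knots be the even integers and let
$u=5x-12x^2+6x^3$. The extension vanishes at the coarse knots. As
$\int_0^1u=0$, it is orthogonal to the linear functions on each coarse
element. Integration by parts gives $\Pi_ku=0$. From
$\int_0^1u^2=\frac{29}{105}$ and $\int_0^1(u')^2=\frac{29}5$, we obtain
$\hat C_A\ge\frac37$.

For $p=4$, let the coarse knots be the odd integers and let
$u=x-x^2-\frac53x^3+\frac32x^4$. As $u'(1)=0$ and $\int_0^1xu=0$, the
extension is $C^1$ and orthogonal to the quadratic functions on each coarse
element. Again, $\Pi_ku=0$. The two integrals are $\frac{13}{840}$ and
$\frac{12}{35}$, so $\hat C_A\ge\frac{13}{32}$. Both lower bounds exceed
$4/\pi^2=0.4052\ldots$

Now let $p\ge5$ and $\delta=9^{-p}$. We show~\eqref{eq:E}. We write $\xi=j+s$
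with odd $j$ and $0\le s<1$, and index $U$ by $j$. We put
\begin{equation*}
  n:=2p-2,\qquad\eta:=3^{-n}=9\delta,\qquad s_0:=3\sqrt\eta .
\end{equation*}
Then $n\ge8$, $s_0\le\frac1{27}$ and $ns_0\le\frac8{27}$. We have
$9E=\sum_jw_jU_j^2$, where
\begin{equation*}
  w_j:=\Big(\frac{j+s}3\Big)^n\big((j+s)^2-9-\eta\big).
\end{equation*}

\emph{The case $s\ge s_0$.} The weight $w_j$ is negative for
$j\in J:=\{-3,-1,1\}$ and positive otherwise. The Lagrange polynomials for the
nodes in $J$ are
\begin{align*}
  L_{-3}(j)&=\tfrac18(j^2-1),\qquad L_{-1}(j)=-\tfrac14(j-1)(j+3),\\
  L_1(j)&=\tfrac18(j+1)(j+3).
\end{align*}
Condition (O) gives $U_i=-\sum_{j\notin J}L_i(j)U_j$ for $i\in J$. By the
Cauchy--Schwarz inequality, it suffices to show that
\begin{equation*}
  \Sigma:=\sum_{i\in J}\sum_{j\notin J}\frac{|w_i|\,L_i(j)^2}{w_j}\le1 .
\end{equation*}
From $s^2\ge\eta$, we obtain
\begin{align*}
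  &w_3\ge6s(1+\tfrac s3)^n,\qquad|w_{-3}|\le6s(1-\tfrac s3)^n,\\
  &|w_1|+|w_{-1}|\le16\big(\tfrac{1+s}3\big)^n .
\end{align*}
For $|j|\ge5$, we put $\nu:=j$ if $j>0$ and $\nu:=|j|-1$ if $j<0$. Each
integer $\nu\ge4$ occurs once, and $w_j\ge(\nu/3)^8(\nu^2-9.001)$. In
particular, $w_{-5}\ge69.9$ and $w_5\ge952$. For $\nu\ge6$, we have
$L_i(j)^2/w_j\le L_{-1}(j)^2/w_j\le3^8/(8\nu^6)$, and these bounds add up to
less than $0.0314$. So, $\sum_{|j|\ge5}L_i(j)^2/w_j$ is at most $0.17$ for
$i=-3$ and at most $0.23$ for $i=\pm1$. As $L_{-3}(3)=1$ and
$|L_{\pm1}(3)|=3$, we obtain
\begin{align*}
  \Sigma\le{}&\Big(\frac{3-s}{3+s}\Big)^n+1.02\,s\Big(1-\frac s3\Big)^n\\
  &+\frac{24}s\Big(\frac{1+s}{3+s}\Big)^n+3.7\Big(\frac{1+s}3\Big)^n .
\end{align*}

Let $y:=16s/(3+16s)$. The first term is at most $\ee^{-16s/3}\le1-y$. The
second one is at most $0.24\,y$, because
$(3+16s)\ee^{-8s/3}\le6\,\ee^{-1/2}$. Let $\psi(s)$ be the sum of the last two
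terms, divided by $y$. On $(0,1]$, the logarithms of $3+16s$, of $1+s$ and of
$(1+s)/(3+s)$ are convex functions of $\ln s$. So, $\psi$ is a convex function
of $\ln s$, and its maximum on $[s_0,1]$ is taken at an end point. We have
$\psi(1)<0.29$ and, using $3^{-n}=s_0^2/9$,
\begin{equation*}
  \psi(s_0)\le3.6\Big(\frac16\,\ee^{2ns_0/3}+\frac{3.7s_0}{144}\,\ee^{ns_0}\Big)<0.74 .
\end{equation*}
Altogether, $\Sigma\le1-y+0.24\,y+0.74\,y<1$.

\emph{The case $s<s_0$.} Lemma~\ref{lem:near} applies with $\eps=s/3$, since
$p\eps\le\frac5{81}$. We define $S$, $D$ and $R$ by
\begin{equation*}
  U_3=S+D,\quad-U_{-3}=S-D,\quad R=\sum_{|j|\ge5}w_jU_j^2 .
\end{equation*}
Now $w_{\pm5}\ge870$, and $L_{-3}(j)^2/w_j\le135j^{-6}$ for $|j|\ge7$. So,
$\sum_{|j|\ge5}L_{-3}(j)^2/w_j<\frac1{40}$ and
\begin{equation*}
  \sum_{|j|\ge5}L_{-3}(j)\,|U_j|\le\sqrt{R/40}.
\end{equation*}
We use (O) with $L_{-3}$ and with the two polynomials
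$\frac1{16}(9-j^2)\pm\frac j2$. For $|j|\ge5$, the moduli of the latter are at
most $\frac76L_{-3}(j)$. This gives
\begin{equation}\label{eq:DU}
  D^2\le R/160,\qquad|U_{\pm1}|\le3|S|+0.19\sqrt R .
\end{equation}
By Lemma~\ref{lem:near}~(i) and~\eqref{eq:DU}, the indices $\pm3$ contribute
at least
\begin{align*}
  &33s^2S^2-24.3\,s|SD|-2\eta(S^2+D^2)\\
  &\qquad\ge-2\eta S^2-4.5D^2\ge-2\eta S^2-0.03R
\end{align*}
to $9E$. For the indices $\pm1$, we have
\begin{equation*}
  |w_1|+|w_{-1}|\le2\eta(8+\eta)\cosh(ns)\le16.8\,\eta
\end{equation*}
and $U_{\pm1}^2\le9.1S^2+3.3R$. Since $\eta\le3^{-8}$, we arrive at
\begin{equation}\label{eq:E3}
  9E\ge0.96R-155\,\eta S^2 .
\end{equation}

We claim that (S) enforces $R\ge162\,\eta S^2$, which gives $E\ge0$
by~\eqref{eq:E3}. Assume the contrary and normalize to $S=1$. Then
$R<\frac1{40}$, and \eqref{eq:DU} gives $|D|\le\frac1{80}$ and
$|U_{\pm1}|\le3.1$. Put $Y_j:=((j+s)/3)^{2p}U_j$. Due to (S), the third
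differences of $Y$ vanish on $\{-5,-1,3,7\}$ and on $\{-7,-3,1,5\}$. Their sum
gives
\begin{equation*}
  (Y_7-Y_{-7})+(Y_5-Y_{-5})=6A+3(Y_1-Y_{-1}).
\end{equation*}
The right-hand side exceeds $5.98$, because $A\ge0.998$ and
$|Y_{\pm1}|\le10^{-4}$. We keep only $j=\pm5,\pm7$ in $R$.
Lemma~\ref{lem:near}~(iii) and the Cauchy--Schwarz inequality yield
\begin{equation*}
  R\ge\frac{9\cdot0.99\cdot5.98^2}{2\,(g(\frac73)+g(\frac53))}
   >\frac{159}{g(\frac73)+g(\frac53)} .
\end{equation*}
Finally, for $p\ge5$,
\begin{equation*}
  \eta\big(g(\tfrac73)+g(\tfrac53)\big)
  =\frac{441\,(\frac{49}{81})^p}{40-\eta}+\frac{225\,(\frac{25}{81})^p}{16-\eta}<0.94 .
\end{equation*}
So, $R>169\,\eta$, which is a contradiction. Together with~\eqref{eq:mup},
this proves Theorem~\ref{thm:main}~(b) for $d=1$.

\subsection{Knots of higher multiplicity}

For $m\ge4$, we have to find a fine spline $u$ with $\Pi_ku=0$ and
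$\|u'\|<m\|u\|$.

First, let $m=4$ and $n:=2p-4\ge4$. We choose
\begin{equation*}
  u=(2^n-1)\sum_{j\ne0\text{ even}}j^{1-p}\ee^{2\ii jx}
   -\sum_{j\text{ odd}}j^{1-p}\ee^{2\ii jx}.
\end{equation*}
This is a fine spline for $\theta=0$, since $\xi^{p+1}u_\xi$ is a multiple of
$\xi^2$ on each class. Up to constants, the coarse splines are generated by
the polynomials $\xi$, $\xi^2$ and $\xi^3$. Orthogonality holds for $\xi$ and
$\xi^3$ by symmetry, and for $\xi^2$ because
$\lambda(n)=(1-2^{-n})\zeta(n)$, where $\zeta$ is the Riemann zeta function.
Summing the two series, we find
\begin{equation*}
  \frac{\|u'\|^2}{16\|u\|^2}=\frac{(2^n-1)\,\zeta(n)}{(2^n+2)\,\zeta(n+2)} .
\end{equation*}
This is less than $1$ because $\zeta(n)<1+3\cdot2^{-n}$.

Now let $m\ge5$. We work with $2\pi$-periodic functions. For $n\ge m-1$, let
$\mc{V}^n$ be the space of fine-grid splines of degree $n$ and multiplicity
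$m$. The space $\mc{V}^{m-1}$ consists of all piecewise polynomials of degree
$m-1$. For the $L^2$-distance to this space, we have
\begin{equation}\label{eq:schwab}
  \dist(f,\mc{V}^{m-1})\le\Big(\frac\pi4\Big)^r
  \sqrt{\frac{(m-r)!}{(m+r)!}}\;\|f^{(r)}\|
\end{equation}
for $f\in H^r$ and $1\le r\le m$, cf.~\cite[Theorem~3.11]{Schwab}
and~\cite[Lemma~7]{SMS20}. The degree is raised by the duality argument
of~\cite{FS,SMS20}.

\begin{lemma}\label{lem:raise}
Let $m\ge5$ and $c:=(m-2)/m^2$. For all $n\ge m-1$ and all periodic
$f\in H^1$,
\begin{equation*}
  \dist(f,\mc{V}^{n+1})\le c\,\dist(f',\mc{V}^n).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
We first show that
\begin{equation}\label{eq:jackson}
  \dist(f,\mc{V}^n)\le c\,\|f'\|
\end{equation}
holds for $n=m-1$. For $m\ge8$, this is~\eqref{eq:schwab} with $r=1$, since
$\pi^2/16\le1-3/m\le(m-2)^2(m+1)/m^3$.

For $m=5,6,7$, we use the best constant $1/\omega$ of the corresponding
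polynomial estimate on $(-1,1)$. It is classical, cf.~\cite{Janet}, and we
recall the part we need. The error $e\ne0$ of an extremal function $f$
satisfies $-f''=\omega^2e$. So, $e$ is a combination of $\cos\omega x$,
$\sin\omega x$ and a polynomial of degree at most $m-3$. As $e$ is orthogonal
to all polynomials of degree $m-1$, its trigonometric part is nonzero and
orthogonal to the Legendre polynomials of degrees $m-2$ and $m-1$. Hence,
$\omega$ is a zero of one of the Bessel functions $J_{m-3/2}$ and $J_{m-1/2}$.
This gives $\omega>6.98$, $8.18$ and $9.35$, respectively,
cf.~\cite[Table~10.6]{AS}. In each case, $\pi/(4\omega)\le c$.

Now assume~\eqref{eq:jackson} for some $n$. Let $z$ be the periodic function
with mean zero whose derivative is the error of the $L^2$-projection of $f'$
to $\mc{V}^n$. Let $y'=z$. Then $f-z\in\mc{V}^{n+1}$ and
\begin{equation*}
  \|z\|^2=-(z',y)\le\|z'\|\dist(y,\mc{V}^n)\le c\,\|z'\|\,\|z\| .
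\end{equation*}
This proves the assertion for $n$, and therefore also~\eqref{eq:jackson} for
$n+1$.
\end{IEEEproof}

Let $v$ be the derivative of order $p-1$ of $\sin^mx$. As $\sin^mx$ has zeros
of order $m$ at the coarse knots, integration by parts gives $\Pi_kv=0$. We
choose $u:=\Pi_{k+1}v$, so that $\Pi_ku=0$ as well, and put $e:=v-u$.

The function $v$ contains only frequencies with $0<|\xi|\le m$. Let $z$ be the
trigonometric polynomial with the coefficients $z_\xi:=(2m^2/\xi^2-1)v_\xi$.
Then $(z',e')=2m^2(v,e)-(v',e')$, and Galerkin orthogonality gives
$\|u'\|^2=\|v'\|^2-(v',e')$. So,
\begin{equation}\label{eq:gain}
  m^2\|u\|^2-\|u'\|^2\ge m^2\|v\|^2-\|v'\|^2-(z',e').
\end{equation}

As $e'$ is the error of the $L^2$-projection of $v'$ to $\mc{V}^{p-1}$, we
have $(z',e')\le\dist(z',\mc{V}^{p-1})\dist(v',\mc{V}^{p-1})$. To both
factors, we apply Lemma~\ref{lem:raise} $p-m$ times, and
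then~\eqref{eq:schwab} with some $r\in\{4,\ldots,m\}$. Since
$(2/t^2-1)t^4\le1$ for $0<t\le1$, we obtain
\begin{equation}\label{eq:loss}
  (z',e')\le\vartheta\kappa\,\|v'\|^2,
\end{equation}
where
\begin{equation*}
  \vartheta:=\Big(1-\frac2m\Big)^{2(p-m)},\quad
  \kappa:=\prod_{i=1}^r\frac{(\pi m/4)^2}{(m+i)(m+1-i)} .
\end{equation*}

By the binomial theorem, the frequencies $\pm(m-2)$ carry $\vartheta b$ times
as much of $\|v'\|^2$ as the frequencies $\pm m$, where
$b:=m^2(1-2/m)^{2m}\ge m^2/166$. All other frequencies are smaller. So,
\begin{equation}\label{eq:mass}
  \frac{m^2\|v\|^2}{\|v'\|^2}-1
  \ge\frac{4(m-1)}{(m-2)^2}\,\frac{\vartheta b}{1+\vartheta b}
  \ge\vartheta\,\frac{4(m+3)}{m^2+166}.
\end{equation}
Here, we have used $\vartheta\le1$ and $m^2(m-1)\ge(m+3)(m-2)^2$.

Due to \eqref{eq:gain}--\eqref{eq:mass}, it remains to choose $r$ such that
$\kappa<4(m+3)/(m^2+166)$. This condition does not involve $p$. For
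$5\le m\le20$, its right-hand side exceeds $0.16$, and we choose $r=4$. The
product of the four denominators in $\kappa$ is $9!$ for $m=5$ and at least
$m^8$ for $m\ge6$. So, $\kappa<0.156$. For $m\ge21$, the right-hand side
exceeds $3/m$, and we choose $r=\lceil m/2\rceil$. Each denominator is at
least $\frac34m^2$, so $\kappa\le(\pi^2/12)^{m/2}<0.91^m<3/m$. This completes
the proof of Theorem~\ref{thm:main} for $d=1$.

\section{Extension to more dimensions}\label{sec:dim}

In $d$ dimensions, the two-grid symbol is a matrix of size $(2m)^d$. We avoid
it by an argument that holds for general spaces.

Let $\Omega$ be a bounded box, let $X\subset H^1(\Omega)$ be a linear space
and let $V\subset X$ be finite dimensional. We assume that $V$ contains the
constants if $X$ does, and call such a pair \emph{admissible}. Let
$\Pi:X\to V$ be the $H^1$-orthogonal projection, which preserves the mean if
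$1\in V$. By $C(X,V)$ we denote the smallest $C$ with
$\|u-\Pi u\|^2\le C|u|_1^2$ for all $u\in X$.

The difficulty is that $\Pi$ is not a tensor product of univariate
projections. So, we replace it by a regularized $L^2$-projection. For $C>0$,
let $Tu\in V$ be given by
\begin{equation*}
  (Tu,v)+C(\nabla Tu,\nabla v)=(u,v)\quad\text{for all }v\in V .
\end{equation*}
Then
\begin{equation}\label{eq:min}
  (u-Tu,u)=\min_{v\in V}\big(\|u-v\|^2+C|v|_1^2\big),
\end{equation}
with the minimizer $v=Tu$. The right-hand side is a parallel sum of two
quadratic forms, cf.~\cite{AD}.

\begin{lemma}\label{lem:T}
For an admissible pair, $C(X,V)\le C$ holds if and only if
$(u-Tu,u)\le C|u|_1^2$ for all $u\in X$.
\end{lemma}
\begin{IEEEproof}
Let $u\in X$ and $e:=u-\Pi u$. If $C(X,V)\le C$, then $\|e\|^2\le C|e|_1^2$.
The choice $v=\Pi u$ bounds~\eqref{eq:min} by
$C|e|_1^2+C|\Pi u|_1^2=C|u|_1^2$.

For the converse, choose $z\in V$ with $C(\nabla z,\nabla v)=(e,v)$ for all
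$v\in V$. This is possible because $(e,1)=0$ if $1\in V$. Then $T(z+e)=z$. The
assumption, applied to $z+e$, gives
\begin{equation*}
  \|e\|^2+C|z|_1^2\le C|z+e|_1^2=C|z|_1^2+C|e|_1^2 .
\end{equation*}
So, $\|e\|^2\le C|e|_1^2\le C|u|_1^2$.
\end{IEEEproof}

\begin{theorem}\label{thm:tensor}
Let $(X_i,V_i)$, $i=1,\ldots,d$, be admissible pairs on bounded intervals. Let
$X=X_1\otimes\cdots\otimes X_d$ and $V=V_1\otimes\cdots\otimes V_d$. Then
\begin{equation*}
  C(X,V)\le\max_iC(X_i,V_i).
\end{equation*}
Equality holds if every $V_i$ contains the constants.
\end{theorem}
\begin{IEEEproof}
The pair $(X,V)$ is admissible. Let $C>\max_iC(X_i,V_i)$, and let $T_i$ be the
univariate operator for $V_i$, acting on the $i$-th variable. In each $V_i$,
we choose an $L^2$-orthonormal basis whose derivatives are orthogonal. Let
$\phi=\phi_1\otimes\cdots\otimes\phi_d$ be a product of basis functions, and
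let $b_i:=\|\phi_i'\|^2$. Then $\phi$ is an eigenfunction of $T$ and of
$T_1\cdots T_d$, and the eigenvalues satisfy
\begin{equation*}
  \frac1{1+C\sum_ib_i}\ge\prod_i\frac1{1+Cb_i}.
\end{equation*}
Both operators vanish on the $L^2$-orthogonal complement of $V$. So,
$T\ge T_1\cdots T_d$. The $T_i$ commute and satisfy $0\le T_i\le I$. Hence,
\begin{equation*}
  I-T\le I-T_1\cdots T_d\le\sum_{i=1}^d(I-T_i).
\end{equation*}
For $u\in X$, we apply Lemma~\ref{lem:T} on every line in the $i$-th direction
and obtain $(u-T_iu,u)\le C\|\partial_iu\|^2$. So, $(u-Tu,u)\le C|u|_1^2$, and
Lemma~\ref{lem:T} gives $C(X,V)\le C$.

If all $V_i$ contain the constants, then $X$ contains the functions in $X_i$,
regarded as functions of $x_i$ only. On these, $\Pi$ coincides with the
univariate projection. This gives the equality.
\end{IEEEproof}

Taking the fine and the coarse univariate spline spaces for $X_i$ and $V_i$,
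we see that $C_A$ does not depend on $d$. So, Theorem~\ref{thm:main} is
proven.

The theorem also applies with $X_i=H^1$. On an interval with an arbitrary grid
of largest element length $H$, the splines of maximum smoothness and any
degree $p\ge1$ satisfy $\|u-\Pi u\|\le(H/\pi)\|u'\|$,
cf.~\cite{SMS19} and~\cite[Corollary~2]{SMS20}. Tensor products are dense in
$H^1(\Omega)$, so we obtain the following estimate.

\begin{corollary}
Let $V$ be a tensor product of spline spaces of maximum smoothness and degrees
$p_i\ge1$ on a bounded box $\Omega\subset\mathbb{R}^d$. Let $H$ be the largest
element length in the univariate grids. Then
$\|u-\Pi u\|\le(H/\pi)\,|u|_1$ for all $u\in H^1(\Omega)$.
\end{corollary}

\section{Convergence rate of a two-grid solver}\label{sec:solver}

We return to uniform periodic grids and consider the Laplace equation. Let
$K_{k+1}$ and $M_{k+1}$ be the stiffness matrix and the mass matrix on the
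fine grid, and let $L$ be the operator on $V_{k+1}$ represented by
$M_{k+1}^{-1}K_{k+1}$. Smoothing with the mass matrix is a standard way to
obtain robustness in the spline degree, cf.~\cite{HTZ}. One such step,
followed by the coarse-grid correction, has the error operator
\begin{equation*}
  \mc{G}:=(I-\Pi_k)(I-\tau h^2L).
\end{equation*}

\begin{corollary}
Let $m=1$, let $N$ be even and let $p,d\ge1$ be arbitrary. Then the spectral
radius of $\mc{G}$ is
\begin{equation*}
  q(\tau)=\max\big\{|1-\tau/\gamma_p|,\;|1-4d\,\tau/\gamma_p|\big\}.
\end{equation*}
Its minimum is $\frac{4d-1}{4d+1}$, which is taken at
$\tau=\frac{2\gamma_p}{4d+1}$.
\end{corollary}
\begin{IEEEproof}
The range of $\mc{G}$ lies in $W:=\{u\in V_{k+1}:\Pi_ku=0\}$. On $W$, the
operator $\mc{G}$ is self-adjoint with respect to $|\cdot|_1$, with the
Rayleigh quotient $1-\tau Q(u)$, where $Q(u):=h^2\|Lu\|^2/|u|_1^2$. So, we
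need the extreme values of $Q$ on $W$.

From $|u|_1^2\le\|Lu\|\,\|u\|$ and Theorem~\ref{thm:main}~(a), we obtain
$Q\ge1/\gamma_p$. Again, let $h=\pi/2$. For $d=1$, each frequency class modulo
$4$ contains one fine spline up to scaling, and this is an eigenfunction of
$L$. The classes $\pm1+4\ZZ$ both have the eigenvalue $\mu_p$. So, the
function $u^{[1]}(x_1)\in W$ from~\eqref{eq:euler} attains
$Q=h^2\mu_p=1/\gamma_p$.

The upper bound is the sharp Bernstein inequality for splines, cf.~\cite{BP},
which we verify directly. The nonzero univariate eigenvalues are
$4F_{2p}(\eps)/F_{2p+2}(\eps)$ with $|\eps|<1$, where, for even $n$,
\begin{equation*}
  F_n(\eps):=\sum_{j\text{ odd}}\frac1{(j+\eps)^n}
  =2\sum_{\ell=0,2,\ldots}\tbinom{n+\ell-1}{\ell}\lambda(n+\ell)\,\eps^\ell .
\end{equation*}
As $\lambda$ is logarithmically convex, a comparison of coefficients gives
$F_{2p}\le\mu_pF_{2p+2}$. In $d$ dimensions, the eigenvalues add up, so
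$Q\le4dh^2\mu_p=4d/\gamma_p$. Equality holds for
$u^{[2]}(x_1)\cdots u^{[2]}(x_d)$. This function lies in $W$, because for
$m=1$ the only coarse splines with $\theta=0$ are the constants.
\end{IEEEproof}

\section{Concluding remarks}

The tie observed in~\cite{Takacs} is the first member of an infinite family.
On uniform periodic grids, simple and double knots have the constant
$\gamma_p$ for every degree $p\ge2$ and every dimension. They are the best
choice per degree of freedom for $p\le4$. For $p\ge5$, triple knots are the
unique best choice, although the margin proven here is exponentially small
in~$p$.

This exception belongs to the two-grid problem only. If $V_{k+1}$ is replaced
by the periodic space $H^1$ in~\eqref{eq:def}, the constant per degree of
freedom is at most $4/\pi^2$ for simple knots~\cite{SMS19}. For triple knots
it exceeds $4/\pi^2$, as the derivative of order $p-1$ of $\sin^3x$ shows. So,
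the two-grid constant can rank two discretizations in the opposite order to
their approximation power in $H^1$. The exact value of $\hat C_A$ for general
$p$ and $m\ge3$ remains to be determined.

\end{document}
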